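# The Optimal Worst-Case Cubic Constant for Deterministic Real-Shift Iterations on Symmetric Matrices Is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tapia, Dennis, and Schäfermeyer show that the normalized Newton form of Rayleigh quotient iteration converges cubically with constant at most 1. We determine how far this constant can be lowered, in the worst case, by deterministic algorithms that make one real shifted solve per step. The matrix is real symmetric and of large order, the starting residual is small, and spectral bounds for the inverse Jacobian at the starting vector are given. We prove that the least worst-case eigenvector errors satisfy $E_{k+1}=\frac14E_k^3(1+O(E_k))$, and we give an explicit iteration with this constant. The lower bound allows unlimited memory and arbitrary right-hand sides. When the spectral bounds do not limit the norm of the matrix, it also allows any fixed number of matrix-vector products. We also find the optimal constants for steps with $s$ simultaneously chosen shifts and for steps that use one shift $s$ times.

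**Key words.** Rayleigh quotient iteration, normalized Newton's method, convergence constant, lower bounds, rational Krylov methods

**AMS subject classifications.** 65F15, 65Y20, 47A20

## PART I: Motivation and History

## 1. Introduction

This study answers the following question: What is the smallest cubic convergence constant that one shifted solve per step can guarantee?

Tapia, Dennis, and Schäfermeyer [14] compare three Newton iterations for the symmetric eigenvalue problem. Each costs one shifted solve per step, and their orders are $2$, $1+\sqrt2$, and $3$. The last is Rayleigh quotient iteration (RQI), up to sign. Their Theorem 14.1 states that, when it converges to an eigenvector $x_*$ of a simple eigenvalue,
$$\limsup_k\ \|x_{k+1}-x_*\|/\|x_k-x_*\|^3\le 1 .$$
One wonders whether further tuning could reduce the number on the right.

For a single matrix there can be no lower bound, since a method that keeps all its vectors can finish in finitely many steps. We therefore ask the question for worst-case errors over a class of matrices of large order. For RQI the ratio of the worst-case errors is again 1 in the limit of a small starting residual. We show that for deterministic algorithms with real shifts the optimal ratio is exactly $1/4$. Because the gain is compounded, the best worst-case error after $k$ steps is smaller than that of RQI by a factor doubly exponential in $k$.

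Throughout, norms are $l_2$ norms and arithmetic is exact. A *contraction* is a symmetric operator of norm at most 1. The subscript "+" marks a quantity at a later stage of an iteration.

### 1.1. Overview of Paper

The rest of Part I defines the problem and reviews earlier work. In Part II, section 3 describes the matrices that an algorithm cannot tell apart. Section 4 finds exactly how much uncertainty one query can leave. Section 5 presents our iteration and analyzes one step from above and below. The main result is Theorem 6.1. Section 7 compares it with RQI, and section 8 gives concluding remarks.

### 1.2. The Problem Class

Let $A$ be a real symmetric $n\times n$ matrix. Take the unit starting vector $x_0$ as the first coordinate vector, and shift $A$ so that the Rayleigh quotient of $x_0$ is zero. Then
$$A=\begin{pmatrix}0&\varepsilon f^T\\ \varepsilon f&C\end{pmatrix},\qquad \|f\|=1. \tag{1.1}$$
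Here $\varepsilon>0$ is the norm of the starting residual. The block $C$ is the Jacobian of the Newton equation for RQI [14, (10.10)], compressed to $x_0^\perp$. As in Kantorovich's theory of Newton's method, we assume a bound on its inverse.

Fix $-1\le a<b\le1$. We call $A$ *admissible* if $C$ is invertible and the eigenvalues of $C^{-1}$ lie in $[a,b]$. The algorithm is given $\varepsilon,f,a,b$. Three examples are:

- $[a,b]=[-1,1]$, which says only that $\|C^{-1}\|\le1$;
- $[a,b]=[0,1]$, which says that $C\succeq I$;
- $[a,b]=[1/\kappa,1]$, which says that $I\preceq C\preceq\kappa I$.

For $|z|<1$ put
$$g_C(z)=z+\varepsilon^2f^T(C-zI)^{-1}f,\qquad v_C(z)=\begin{pmatrix}1\\-\varepsilon(C-zI)^{-1}f\end{pmatrix}.$$
Then $(A-zI)v_C=-g_Cx_0$ and $g_C'=\|v_C\|^2$. We always take $\varepsilon\le1/4$, so that on $|z|\le1/2$,
$$|g_C(z)-z|\le2\varepsilon^2,\qquad 1\le g_C'(z)\le1+4\varepsilon^2,\qquad \|v_C'(z)\|\le1. \tag{1.2}$$
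Thus $A$ has exactly one eigenvalue $\lambda$ in $(-1,1)$. It is the zero of $g_C$, it is simple, and its eigenvector is $v_C(\lambda)$. The *error* of a nonzero vector is the sine of its angle with this eigenvector.

### 1.3. The Algorithms

An algorithm learns about $A$ through two kinds of query.

**Solve.** Submit a real shift $\sigma$ and one or more vectors $v$, and receive the vectors $(A-\sigma I)^{-1}v$. If $A-\sigma I$ is singular, receive some unit null vector instead.

**Product.** Submit a vector $v$ and receive $Av$. We permit products only when $a\le0\le b$; see Remark 4.3.

A *step* consists of $s$ solves whose shifts are announced together, before the first of them. The main case is $s=1$. For $s>1$ we consider two rules: the shifts are *free*, or they must be *equal*. Equal shifts correspond to reusing one factorization. Products may be inserted anywhere and do not count as steps.

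The submitted vectors, the shifts, and the output may be arbitrary deterministic functions of the data and of earlier replies. We require only that the total number of submitted vectors be bounded by some $N$ independent of $n$. We call $N$ the *budget*.

By the Sherman–Morrison–Woodbury formula, a system whose matrix is a low-rank modification or a bordering of a nonsingular $A-\sigma I$ costs one solve. Hence the three Newton iterations above are included, as are rational Krylov methods with real shifts and exact Jacobi–Davidson methods.

The *worst-case error* of an algorithm is the supremum of its error over admissible $n\times n$ matrices and possible replies, followed by the upper limit as $n\to\infty$. Let $E_k$ be the infimum of this quantity over all algorithms with $k$ steps.

Constants implied by $O(\cdot)$ depend only on $a$, $b$, and $s$, as does the meaning of "$\varepsilon$ sufficiently small."

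## 2. The Historical Development of Optimal Bounds

**1947 – Krein.** Krein [7] described all contractions that extend a partially known one; see also Davis, Kahan, and Weinberger [3]. Our Lemma 3.1 is his theorem in the form that we need.

**1963 – Lehmann.** Lehmann [9] found the best eigenvalue enclosures obtainable from the action of a matrix on a given subspace. Beattie [1] gives a modern account. Our iteration takes its shifts from an enclosure of this kind, and its subspaces are the rational Krylov spaces of Ruhe [13].

**1973–1975 – Brent–Winograd–Wolfe and Micchelli–Miranker.** For scalar equations, Brent, Winograd, and Wolfe [2] showed that one evaluation of a function and its derivative per step cannot give order above 3, even with unlimited memory. A shifted solve supplies $g_C(\sigma)$ and $g_C'(\sigma)$, so the exponent 3 is to be expected here. A solve also supplies vectors, however, so their theorem does not apply. The idea of evaluating within the interval left by the envelopes of all consistent functions appears in Micchelli and Miranker [10].

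**1980–1986 – Parlett and Knyazev.** The bound 1 for the cubic constant of the RQI error angles is in Parlett [12], on which the proof in [14] draws. Knyazev [6, section 1.7] gives nonasymptotic estimates for RQI and for a variant with a relaxation parameter. These results concern particular iterations.

**1983 onward – Nemirovsky–Yudin.** We use their device [11] of an adversary who chooses the matrix as the queries arrive. Lower bounds for algorithms based on products are given by Kuczyński [8] for eigenpairs and, recently, by Dereziński, Epperly, and Meyer [4] for linear systems. We know of no published determination of the optimal constant for adaptively shifted solves.

## PART II: The Optimal Constant

## 3. What an Algorithm Knows

A *state* is a list of queries and replies produced by some admissible matrix. An admissible matrix is *consistent* with the state if it could have produced that list.

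Fix $|z|\le1/2$ and write
$$(C-zI)^{-1}=cI+hT,\qquad c-h=\frac a{1-az},\quad c+h=\frac b{1-bz}. \tag{3.1}$$
The functions $c(z)$ and $h(z)$ are smooth, with $0<h\le2$. Admissible matrices correspond exactly to contractions $T$ for which $cI+hT$ is invertible.

Since $Ax_0$ is known, a reply amounts to pairs $(y,Cy)$ with $y\in x_0^\perp$. Setting $l=(C-zI)y$, we may equally regard these as pairs $(l,Tl)$. Let $L$ be the span of the vectors $l$ obtained so far. Let $K\subset x_0^\perp$ be spanned by $f$, $L$, $TL$, and the components in $x_0^\perp$ of any vectors currently being submitted. We take $K^\perp$ within $x_0^\perp$. Since $\dim K\le2N+1$,
$$K^\perp\ne\{0\}\quad\text{if } n\ge2N+3. \tag{3.2}$$

A new pair has $(C-\sigma I)y\in K$ for a solve and $y\in K$ for a product. In both cases
$$(\alpha I+\beta T)\,l\in K, \tag{3.3}$$
where
$$(\alpha,\beta)=\big(1+(z-\sigma)c,\ (z-\sigma)h\big)\ \text{ for a solve},\qquad (\alpha,\beta)=(c,h)\ \text{ for a product}. \tag{3.4}$$
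We call $\tau=\min\{1,|\beta/\alpha|\}$ the *parameter* of the query at $z$, with $\tau=1$ if $\alpha=0$. A permitted product has $|c|\le h$, and hence $\tau=1$.

**LEMMA 3.1 (Krein).** *The state and $z$ determine symmetric operators $T_0$ and $0\preceq Z\preceq I$, with $T_0=0$ and $Z=I$ on $K^\perp$, such that the contractions with the known values on $L$ are exactly*
$$T=T_0+ZXZ,\qquad X\text{ a contraction on the range of }Z. \tag{3.5}$$
*The $X$ that come from consistent matrices are dense among these contractions.*

*Proof.* Let $T$ be such a contraction, and let the columns of $Y$ span $L$. Using the pseudoinverse, put
$$B_\pm=(I\pm T)Y\,[Y^T(I\pm T)Y]^\dagger\,Y^T(I\pm T).$$
These operators depend only on the data and vanish on $K^\perp$. Each has the form $(I\pm T)^{1/2}\Pi(I\pm T)^{1/2}$, where $\Pi$ projects orthogonally onto $(I\pm T)^{1/2}L$. Hence $0\preceq B_\pm\preceq I\pm T$, and $B_\pm=I\pm T$ on $L$.

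Set $Z^2=I-\frac12(B_++B_-)$ and $T_0=\frac12(B_+-B_-)$. Then
$$Z^2\pm(T-T_0)=I\pm T-B_\pm\succeq0,$$
which shows that $Z\succeq0$ is well defined and gives (3.5). Conversely, $Z=0$ and $T_0=T$ on $L$, and for every contraction $X$,
$$I\pm(T_0+ZXZ)=B_\pm+Z(I\pm X)Z\succeq0.$$

Consistency further requires that $cI+hT$ be invertible, and that $A-\sigma I$ be invertible for each shift that returned solutions. This says that a certain rational function of $X$ is defined and nonzero. That holds for one $X$, and therefore on a dense set. ∎

Let $g_{\min}(z)$ and $g_{\max}(z)$ be the infimum and supremum of $g_C(z)$ over consistent matrices. We call the interval between them the *range* at $z$. By Lemma 3.1 its half-length is $\varepsilon^2h\|Zf\|^2$. If this is positive and we map the range increasingly and affinely onto $[-1,1]$, then $g_C(z)$ has coordinate
$$p=w^TXw,\qquad w=Zf/\|Zf\|\in K. \tag{3.6}$$

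Both envelopes inherit the bounds on values and slopes in (1.2). Thus $g_{\min}+g_{\max}$ has a unique zero $\bar z$, which we call the *center* of the state. With everything evaluated at $\bar z$, define
$$r=g_{\max}(\bar z),\quad \bar v=\begin{pmatrix}1\\-\varepsilon(cI+hT_0)f\end{pmatrix},\quad \delta=\frac r{\|\bar v\|^2},\quad e=\sqrt{h\delta}. \tag{3.7}$$
We call $e$ the *radius* of the state. Taking $X\to0$ shows that $\bar v$ is a limit of consistent vectors $v_C(\bar z)$. So $1\le\|\bar v\|^2\le1+4\varepsilon^2$. Also $|\bar z|\le2\varepsilon^2$, $r\le2\varepsilon^2$, $e\le2\varepsilon$, and $r=O(e^2)$.

**LEMMA 3.2.** *Every state has the following properties.*

(i) *For every consistent matrix, the error of $\bar v$ is at most $e(1+O(e))$.*

(ii) *If $K^\perp\ne\{0\}$, then for every vector the supremum of its error over consistent matrices is at least $e/\sqrt{1+e^2}$.*

(iii) *If $|\delta\xi|\le r$, the range at $\bar z+\delta\xi$ has endpoints $r(\xi\pm1+O(e))$.*

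(iv) *Any later state has $|\bar z_+-\bar z|\le r$. If $r>0$, it also has $e_+^2/e^2=(r_+/r)(1+O(e))$.*

(v) *If the range at some $z$ contains $[-t,t]$, then $r\ge t$.*

*Proof.* For a consistent matrix,
$$\|v_C(\bar z)-\bar v\|=\varepsilon h\|ZXZf\|\le\varepsilon h\|Zf\|=e\|\bar v\|.$$
By (1.2) it follows that
$$\|v_C(z)-\bar v\|\le e\|\bar v\|(1+O(e))\qquad\text{for }|z-\bar z|\le r. \tag{3.8}$$
Since $|\lambda-\bar z|\le|g_C(\bar z)|\le r$, this proves (i). It also gives $g_C'=\|\bar v\|^2(1+O(e))$ on that interval, which proves (iii).

For (ii) we may assume $e>0$. Take a unit vector $u\in K^\perp$, and let consistent operators $X$ tend to $\pm(wu^T+uw^T)$. Then $g_C(\bar z)\to0$, so $\lambda\to\bar z$ and the eigenvectors tend to $\bar v\mp e\|\bar v\|u$. Since $u\perp\bar v$, these two directions make the angle $2\arctan e$. Every line makes at least half this angle with one of them.

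For (iv), the earlier range at $\bar z_+$ contains the later one, and so contains 0. The envelopes have slope at least 1, so $|\bar z_+-\bar z|\le r$. Now (3.8) gives $\|\bar v_+\|=\|\bar v\|(1+O(e))$, and $h(\bar z_+)=h(\bar z)(1+O(e^2))$.

For (v), if $\bar z\ge z$ then $r=g_{\max}(\bar z)\ge g_{\max}(z)\ge t$. If $\bar z<z$, use $r=-g_{\min}(\bar z)$ in the same way. ∎

## 4. The Exact Value of One Query

Call a solve *complete* if $A-\sigma I$ is nonsingular and the reply, together with earlier data, determines $(A-\sigma I)^{-1}$ on $\operatorname{span}\{x_0\}\oplus K$. If $(C-\sigma I)y\in K$, then $(A-\sigma I)\binom0y$ lies in this space. Therefore a complete solve determines $Tl$ for every $l$ satisfying (3.3).

The next theorem is the source of both our bounds. The same inequality is sufficient for the adversary and necessary after a complete solve.

**THEOREM 4.1.** *Fix a state and a point $z$ at which the range has positive length, and use the coordinate (3.6). For a query with parameter $\tau$, and $-1\le p'<p\le1$, consider the inequality*
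$$2(p-p')\le\tau^2(1+p)(1-p'). \tag{4.1}$$

(a) *If (4.1) holds and $K^\perp\ne\{0\}$, there is a reply after which the range at $z$ contains $[p',p]$, up to an arbitrarily small loss at the ends.*

(b) *If the query is a complete solve with $\tau<1$, and the new range is $[p',p]$, then (4.1) holds.*

*Proof of* (a). Note the identity
$$(1+p)(1-p')-2(p-p')=(1-p)(1+p'). \tag{4.2}$$
It shows that, after shrinking the interval slightly, we may assume that $-1<p'<p<1$ and that (4.1) is strict. Then for $\vartheta<1$ close to 1, the nonzero number $\hat\beta=\vartheta\beta$ satisfies
$$2\alpha^2(p-p')\le\hat\beta^2(1+p)(1-p'). \tag{4.3}$$

Complete the unit vector
$$\phi=\Big(\sqrt{\tfrac{1-p}2},\ \sqrt{\tfrac{1+p'}2},\ \sqrt{\tfrac{p-p'}2}\Big)$$
to a positively oriented orthonormal basis $\phi,\psi,\chi$ of $R^3$. As $\psi$ and $\chi$ rotate about $\phi$, the quantity $\psi_1\chi_2-\psi_2\chi_1$ remains equal to $\phi_3$. Meanwhile
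$$\psi_1\chi_2+\psi_2\chi_1=\operatorname{Im}\big[(\psi_1+i\chi_1)(\psi_2+i\chi_2)\big]$$
takes every value of modulus at most
$$\sqrt{(1-\phi_1^2)(1-\phi_2^2)}=\tfrac12\sqrt{(1+p)(1-p')}.$$
By (4.3) we can choose the rotation so that $\alpha\phi_3=\hat\beta(\psi_1\chi_2+\psi_2\chi_1)$, that is,
$$(\alpha-\hat\beta)\psi_1\chi_2=(\alpha+\hat\beta)\psi_2\chi_1. \tag{4.4}$$

Take a unit vector $u\in K^\perp$ and put $q_j=\phi_jw+\psi_ju$ for $j=1,2,3$. Then $\sum q_jq_j^T$ is the orthogonal projector onto $\operatorname{span}\{w,u\}$, and $\sum\chi_jq_j=0$. Hence
$$X_t=-q_1q_1^T+q_2q_2^T+t\,q_3q_3^T,\qquad |t|\le1,$$
is a contraction, with $w^TX_1w=p$ and $w^TX_{-1}w=p'$. Moreover,
$$(\alpha I+\hat\beta X_t)u=(\alpha-\hat\beta)\psi_1q_1+(\alpha+\hat\beta)\psi_2q_2+(\alpha+t\hat\beta)\psi_3q_3. \tag{4.5}$$
We have $(\chi_1,\chi_2)\ne0$ because $\phi_3\neq0$. So by (4.4) the first two terms form a multiple of $\chi_1q_1+\chi_2q_2=-\chi_3q_3$. Thus (4.5) is a multiple of $q_3$.

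This multiple is nonzero for some $t_0\in(-1,1)$. Indeed, if $\psi_3\ne0$ it vanishes for at most one $t$. If $\psi_3=0$, then $\phi_1\psi_1=-\phi_2\psi_2\ne0$, and the component of (4.5) along $w$ is $2\hat\beta\phi_2\psi_2\ne0$.

Put $X=\vartheta X_{t_0}$ and $m=(\alpha I+\beta X)u$. There are numbers $t_1,t_2$ such that the operators
$$X+t_j\,mm^T,\qquad j=1,2, \tag{4.6}$$
equal $\vartheta X_1$ and $\vartheta X_{-1}$. These operators and $X$ have norm less than 1. By Lemma 3.1 we may perturb $X$ arbitrarily little so that it comes from a consistent matrix. We recompute $m=(\alpha I+\beta X)u$ and keep $t_1,t_2$. The operators (4.6) remain contractions, and their coordinates (3.6) remain close to $\vartheta p$ and $\vartheta p'$.

Answer the query according to this matrix. Since $Zu=u$ and $T_0u=0$, we have $(\alpha I+\beta T)u=Zm$. Every new vector $l$ satisfies (3.3), and so
$$(Zm)^Tl=u^T(\alpha I+\beta T)l=0.$$
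The two contractions $T+t_j(Zm)(Zm)^T$ therefore agree with the new data as well as the old. By Lemma 3.1, applied to the new state, both are limits of consistent ones. This proves (a).

*Proof of* (b). Let $X$ and $X'$ represent, through (3.5) for the old state, two matrices consistent with the new state. It suffices to prove (4.1) when $p=w^TXw>p'=w^TX'w$.

Put $\theta=\beta/\alpha$, so that $|\theta|=\tau<1$. Let $d=(I+\theta X)^{-1}w$ and write $d=Zl$. For every $u\in K^\perp$,
$$u^T(I+\theta T)l=u^T(I+\theta X)d=u^Tw=0.$$
So $l$ satisfies (3.3), and completeness gives $Xd=X'd$. This relation persists along the segment from $X$ to $X'$. By using interior points of the segment and passing to the limit, we may assume $-1<p'<p<1$.

Put $S_\pm=w^T(I\pm X)d$ and $G_\pm=d^T(I\pm X)d$. From $(I+\theta X)d=w$ we obtain
$$(1+\theta)S_++(1-\theta)S_-=2,\qquad (1+\theta)G_++(1-\theta)G_-=S_++S_-.$$
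The Cauchy–Schwarz inequalities for the forms $I+X'$ and $I-X$ give
$$S_+^2\le(1+p')G_+,\qquad S_-^2\le(1-p)G_-.$$
Consequently
$$\frac{(1+\theta)S_+^2}{1+p'}+\frac{(1-\theta)S_-^2}{1-p}\le S_++S_-=\tfrac12(S_++S_-)\big[(1+\theta)S_++(1-\theta)S_-\big].$$
Rearranging,
$$(1+\theta)\frac{1-p'}{1+p'}\,S_+^2+(1-\theta)\frac{1+p}{1-p}\,S_-^2\le2S_+S_-.$$
Since $(S_+,S_-)\ne0$, the product of the two positive coefficients on the left is at most 1. That is,
$$(1-\tau^2)(1+p)(1-p')\le(1-p)(1+p'),$$
which is (4.1) by (4.2). ∎

**COROLLARY 4.2.** *Let the range at $z$ be $[-Q,P]$ with $P,Q>0$, and put $H=PQ/(P+Q)$.*

(a) *If $K^\perp\ne\{0\}$ and $\tau>0$, some reply leaves a range containing $[-\tau^2H/2,\ \tau^2H/2]$. If $\tau=1$, some reply leaves the whole range. Both statements hold up to an arbitrarily small loss.*

(b) *If a complete solve with $\tau<1$ leaves the range $[-Q',P']$ with $P',Q'\ge0$, then $P'+Q'\le\tau^2H/(1-\tau^2)$.*

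*Proof.* For the subinterval $[-Q',P']$, inequality (4.1) reads
$$(P'+Q')(P+Q)\le\tau^2(P'+Q)(P+Q').$$
Both intervals in (a) satisfy it. For (b), use $(P'+Q)(P+Q')\le PQ+(P+Q)(P'+Q')$. ∎

*Remark 4.3.* If $[a,b]=[1/\kappa,1]$, a product has $\tau=(\kappa-1)/(\kappa+1)$ at $z=0$. With $p'=-p$, inequality (4.1) becomes $\sqrt p\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the familiar Chebyshev factor. Products make progress in such classes, which is why we do not give them away there.

## 5. The Centered Iteration and the Value of One Step

Define
$$\mu=\min_{\xi_1,\dots,\xi_s}\ \max_{|\xi|\le1}\ \sqrt{1-\xi^2}\,\prod_{i=1}^s|\xi-\xi_i|,\qquad \gamma=2^{-s}\mu, \tag{5.1}$$
where the real nodes $\xi_i$ are free or equal according to the rule for the shifts.

For free nodes, the classical extremal property of the Chebyshev polynomials of the second kind gives $\xi_i=\cos\frac{i\pi}{s+1}$ and $\mu=2^{-s}$. For equal nodes the minimum is at $\xi_i=0$, since $\xi$ can be taken on the side of 0 opposite to the node. Thus
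$$\gamma=4^{-s}\ \text{ (free shifts)},\qquad \gamma=2^{-s}\sqrt{\frac{s^s}{(s+1)^{s+1}}}\ \text{ (equal shifts)}. \tag{5.2}$$
For $s=1$ both formulae give $1/4$, with $\xi_1=0$.

**Centered Iteration.** Start with $\mathcal D=\operatorname{span}\{x_0\}$ and repeat the following.

(a) Compute $\bar z$ and $\delta$ from (3.7), and set $\sigma_i=\bar z+\delta\xi_i$ with the minimizing nodes of (5.1).

(b) For $i=1,\dots,s$, choose $v\in\mathcal D+A\mathcal D$ outside $(A-\sigma_iI)\mathcal D$, solve $(A-\sigma_iI)y=v$, and adjoin $y$ to $\mathcal D$.

The output is the vector $\bar v$ of the last state.

The action of $A$ on $\mathcal D$ is always known, so no products are needed. For $s=1$ the shift is simply $\bar z$. By Lemma 3.2(iii), this is nearly the midpoint of the interval of eigenvalues that are still possible.

If a solve is singular, it returns the desired eigenvector. If no vector $v$ exists, then $\mathcal D$ is invariant and contains the desired eigenvector. In both cases the radius is zero and we stop.

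Otherwise every solve is complete. To see this, note that $\mathcal D+A\mathcal D=\operatorname{span}\{x_0\}\oplus K$. Its dimension is at most $\dim\mathcal D+1$, because this holds initially and each solve only adjoins $y\notin\mathcal D$ to both spaces. So $v$ and $(A-\sigma_iI)\mathcal D$ span it.

**PROPOSITION 5.1.** *Let $\varepsilon$ be sufficiently small, and consider any state of radius $e>0$.*

(a) *Complete solves at the shifts $\bar z+\delta\xi_i$, with the minimizing nodes, lead to a state with*
$$e_+\le\gamma e^{2s+1}(1+O(e)).$$

(b) *Suppose $n\ge2N+3$. For any step, with any permitted products before, during, or after it, there are replies that lead to a state with*
$$e_+\ge\gamma e^{2s+1}(1-O(e)).$$

*Proof of* (a). Assume $r_+>0$. We follow the range at the final center $z=\bar z_+=\bar z+\delta\xi$. At every stage this range contains $[-r_+,r_+]$. By Lemma 3.2(iv) and (iii), $|\xi|\le5/4$, and the initial value of $H$ satisfies
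$$2H=r\,(1-\xi^2+O(e)). \tag{5.3}$$
By (3.4) and (3.7), the $i$th solve has parameter
$$\tau_i=e^2|\xi-\xi_i|\,(1+O(e^2)).$$
For any range, $H$ is at most a quarter of its length. Applying Corollary 4.2(b) $s$ times therefore gives
$$r_+\le2H\prod_{i=1}^s\frac{\tau_i^2}{4(1-\tau_i^2)}\le r\,4^{-s}e^{4s}\Big[(1-\xi^2)\prod_i(\xi-\xi_i)^2+O(e)\Big].$$
The bracket is at most $\mu^2+O(e)$. Lemma 3.2(iv) completes the proof.

*Proof of* (b). There are at most $N$ queries, so the losses in Corollary 4.2(a) can be made as small as we like in total. We absorb them in the factors $1-O(e)$.

Answer the products that precede the announcement of the shifts so as to preserve the range at $\bar z$. By Lemma 3.2(v) and (iv), together they change the radius by a factor $1+O(e)$. We may thus assume that the shifts $\sigma_i$ are announced in the given state.

Let $\xi_i$ be the point of $[-1,1]$ nearest to $(\sigma_i-\bar z)/\delta$. Equal shifts give equal nodes. By (5.1) there is $\xi\in(-1,1)$ with
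$$(1-\xi^2)\prod_i(\xi-\xi_i)^2\ge\mu^2.$$
In particular $1-\xi^2\ge4^{-s}\mu^2$. Put $z=\bar z+\delta\xi$. For small $\varepsilon$ the range at $z$ has 0 in its interior, and (5.3) holds.

The function $t\mapsto ht/(1+|c|t)$ increases for $t\geq0$, and $|z-\sigma_i|\ge\delta|\xi-\xi_i|$. So (3.4) gives
$$\tau_i\ge e^2|\xi-\xi_i|\,(1-O(e^2)),$$
wherever the shift lies.

Answer all remaining queries by Corollary 4.2(a) at this point $z$. Products preserve the range. The first solve leaves a symmetric interval of half-length $\tau_1^2H/2$. A range containing $[-t,t]$ has $H\ge t/2$, so each later solve leaves at least the fraction $\tau_i^2/4$ of this half-length. By Lemma 3.2(v),
$$r_+\ge(1-O(e))\,2H\prod_{i=1}^s\frac{\tau_i^2}4\ge r\,\gamma^2e^{4s}(1-O(e)).$$
Lemma 3.2(iv) again completes the proof. ∎

## 6. The Optimal Convergence Constant

**THEOREM 6.1.** *Fix $-1\le a<b\le1$ and $s\ge1$, and let $\varepsilon$ be sufficiently small. For the admissible matrices of section 1.2 and the deterministic real-shift algorithms of section 1.3,*
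$$E_0=\tfrac12(b-a)\,\varepsilon\,(1+O(\varepsilon)),\qquad E_{k+1}=\gamma\,E_k^{2s+1}\,(1+O(E_k))\quad(k\ge0), \tag{6.1}$$
*where $\gamma$ is given by (5.2). In particular, with one solve per step,*
$$\lim_{k\to\infty}\frac{E_{k+1}}{E_k^3}=\frac14 .$$
*The worst-case errors of the centered iteration, which uses one right-hand side per solve and no products, satisfy the same relations.*

*Proof.* Define $\hat E_k$ like $E_k$, but with the radius of the final state in place of the error. By Lemma 3.2(i), (ii) and (3.2), $E_k=\hat E_k(1+O(\hat E_k))$. So it suffices to prove (6.1) for $\hat E_k$.

In the initial state $Z=I$ and $T_0=0$. Its radius is therefore $\varepsilon h(0)(1+O(\varepsilon^2))$, and $h(0)=(b-a)/2$. As in the proof of Proposition 5.1(b), products can be answered so that they change this radius only by a factor $1+O(\varepsilon)$. This gives the formula for $\hat E_0$.

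Write the two bounds of Proposition 5.1 as $\Phi_\pm(e)=\gamma e^{2s+1}(1\pm Me)$ with a fixed constant $M$. For small $\varepsilon$ both functions increase on $[0,2\varepsilon]$.

Take a $k$-step algorithm whose worst-case radius is close to $\hat E_k$. Append the step of Proposition 5.1(a), submitting a basis of $\operatorname{span}\{x_0\}\oplus K$ at each solve. The budget remains independent of $n$. Each of these solves is either complete or returns the exact eigenvector. Hence $\hat E_{k+1}\le\Phi_+(\hat E_k)$.

Conversely, take any algorithm with $k+1$ steps. Its first $k$ steps form a $k$-step algorithm. So for every $\eta>0$ there are arbitrarily large $n$ for which these steps reach a state of radius at least $\hat E_k-\eta$. Continue from that state by Proposition 5.1(b), and let $\eta\to0$. This gives $\hat E_{k+1}\ge\Phi_-(\hat E_k)$.

Both parts of Proposition 5.1 apply to every state of positive radius reached by the centered iteration, so the same argument applies to its worst-case errors. Finally, (6.1) implies that $E_k>0$ and $E_k\to0$, which gives the limit. ∎

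Applying Proposition 5.1 repeatedly from the initial state, followed by Lemma 3.2, gives a version with explicit dimensions.

**COROLLARY 6.2.** *Let $s=1$, let $\varepsilon$ be sufficiently small, and put $q=(b-a)\varepsilon/4$. In every dimension, $k$ steps of the centered iteration give an error at most*
$$2\,\big[q(1+O(\varepsilon))\big]^{3^k}$$
*on every admissible matrix. For any $k$-step algorithm of section 1.3 with budget $N$, and any $n\ge2N+3$, there are an admissible $n\times n$ matrix and valid replies for which the error is at least*
$$2\,\big[q(1-O(\varepsilon))\big]^{3^k}.$$

With one right-hand side per step and no products, matrices of order $2k+3$ therefore suffice for the lower bound.

## 7. Comparison with Rayleigh Quotient Iteration

The following estimate is standard in substance (see [12]). We prove it in our normalization.

**PROPOSITION 7.1.** *If $b=1$ and $\varepsilon$ is sufficiently small, the worst-case error of $k$ steps of RQI is $[\varepsilon(1+O(\varepsilon^2))]^{3^k}$.*

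*Proof.* For $C=I$ the iteration stays in $\operatorname{span}\{x_0,f\}$. In two dimensions RQI cubes the tangent of the error angle. This tangent starts at $\varepsilon/(1-\lambda)$, which gives the lower bound.

For the upper bound, let a unit vector $x$ have Rayleigh quotient $\rho$ with $|\rho|\le4\varepsilon^2$, residual norm $\eta\le\varepsilon$, and error angle $\varphi$. The other eigenvalues $\lambda_j$ of $A$ satisfy $|\lambda_j-\rho|\ge1-4\varepsilon^2$. Expanding $\eta^2$ and the identity $x^T(A-\rho I)x=0$ in eigenvectors gives
$$\sin\varphi\le\frac\eta{1-4\varepsilon^2},\qquad |\lambda-\rho|\cos^2\varphi\le\frac{\eta^2}{1-4\varepsilon^2}.$$
Hence the next iterate satisfies
$$\|(A-\lambda I)x_+\|\le|\lambda-\rho|\,\tan\varphi\,\max_j\frac{|\lambda_j-\lambda|}{|\lambda_j-\rho|}\le\eta^3(1+O(\varepsilon^2)).$$
The left side bounds both $\eta_+$ and $|\rho_+-\lambda|$. So the hypotheses on $x$ persist, and induction from $x_0$ gives the result. ∎

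Thus, for each $k$, the cubic ratio of successive worst-case errors of RQI tends to 1 as $\varepsilon\to0$. In the same limit the errors after $k$ steps are as follows.

| Class | RQI | Optimal, and centered iteration |
|---|---|---|
| $\lVert C^{-1}\rVert\le1$ | $\varepsilon^{3^k}$ | $2(\varepsilon/2)^{3^k}$ |
| $C\succeq I$ | $\varepsilon^{3^k}$ | $2(\varepsilon/4)^{3^k}$ |

In the first class the possible gain over RQI is a factor $4$ after one step, $2^8$ after two, and $2^{26}$ after three.

## 8. Summary and Concluding Remarks

For small starting residuals and symmetric matrices of large order, the best worst-case cubic constant of a deterministic algorithm with one real shifted solve per step is $1/4$. It does not depend on the spectral interval $[a,b]$. It is attained by keeping all computed vectors and shifting to the center of the remaining eigenvalue enclosure. Extra right-hand sides cannot lower it, and neither can products when the class places no bound on $\|A\|$.

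The centered iteration needs the bounds $a$ and $b$ and a growing store of vectors, while RQI needs neither. We have not analyzed its behavior under rounding. Our lower bound does not cover randomized algorithms, or complex shifts such as those used in [5], and we have not determined the optimal constants in those settings.
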